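# The price of debiasing: a general risk identity and the parametric rate for total variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The debiasing of Deledalle, Papadakis and Salmon removes the *method bias* of a restoration algorithm and keeps its *model bias*. Both notions are defined on noise-free data. We show that they govern the risk under noise, for every convex regularizer, linear operator, signal and centered noise. On average over a window of regularization parameters, the debiased prediction risk is at most the squared model bias plus a universal multiple of the degrees of freedom. For anisotropic total variation on block images with $N$ pixels, we prove that debiasing lowers the mean square error from $N^{-3/4}$ to the parametric rate $N^{-1}$, up to logarithms, for every parameter in a wide range.

## 1 Introduction

Convex regularization shrinks the intensities that it restores. Deledalle, Papadakis and Salmon [9] split this error in two. The model bias is the part of the signal lying outside the subspace selected by the algorithm. The method bias is the error made inside that subspace, and they remove it by a least-squares fit. Their analysis is carried out at the noise-free observation, and they warn that debiasing brings back some variance. How much it brings back, and whether the noise-free picture survives, was left open there and in the later works [2, 10].

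The difficulty is that the debiased estimator is discontinuous, and that it fits the same noise that selected the subspace. For the Lasso, a union bound over supports handles this under sparse eigenvalue conditions [1], and refits with sign constraints are treated in [8]. For total variation (TV) on images such counting is ineffective, since even the two-dimensional models are exponentially many.

We answer the question with no assumption on the signal or the operator. For polyhedral regularizers, after averaging over a window of values of the regularization parameter $\lambda$,

$$
\begin{aligned}
\text{risk before debiasing}&=\text{model bias}^2+\text{method bias}^2+O(\sigma^2\,\mathrm{df}),\\
\text{risk after debiasing}&=\text{model bias}^2+O(\sigma^2\,\mathrm{df}).
\end{aligned}
$$

The biases are the noise-free ones, df denotes the degrees of freedom of the *original* estimator, and the constants depend only on the width of the window. The upper bounds hold for all convex regularizers, including isotropic TV and structured sparsity, which [9] left aside. An example shows that averaging is necessary at this level of generality.

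We then turn to the main example of [9], anisotropic TV. On images made of a few axis-parallel rectangles, the best mean square error of TV is of order $N^{-3/4}$, by results of Chatterjee and Goswami [5] and Zhang [19]. The parametric rate was known for other estimators, such as optimal trees [6] and mixed-derivative penalties [16]. We prove that averaging the data on the plateaus of the TV solution attains it, even for contrasts far below the noise level. A geometric argument then removes the averaging over $\lambda$.

Our starting point is that debiasing is a derivative along the regularization path. This fact underlies the spectral filtering of [3]. Mikkelsen and Hansen [15] found a related formula, which expresses the degrees of freedom of the refitted Lasso through a derivative in $\lambda$. To our knowledge, the risk decomposition and the rates proved here are new.

## 2 Background

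Let $f=f_0+w\in\mathbb R^P$ with $f_0=\Phi u_0$ and $u_0\in\mathbb R^N$. We only assume $\mathbb E w=0$ and $\mathbb E\|w\|^2<\infty$. Consider

$$
u^\star\in\operatorname*{argmin}_u\ \tfrac12\|\Phi u-f\|^2+\lambda R(u),\tag{1}
$$

where $R$ is proper, closed and convex, and the minimum is attained for all $f$ and all $\lambda>0$. The prediction $\mu=\Phi u^\star$, the residual $r=f-\mu$ and the minimal value $F$ do not depend on the minimizer.

A bar marks the same objects computed from $f_0$, as in $\bar u,\bar\mu,\bar r,\bar F$. A dot denotes the derivative in $t=\log\lambda$, and $\Pi_S$ is the orthogonal projection on $S$. The letters $C,c$ denote positive absolute constants. We set

$$
e=\mu-\bar\mu,\qquad v=\langle w,e\rangle,\qquad V=\mathbb E v=\sum_i\operatorname{Cov}(\mu_i,f_i).
$$

For white noise of variance $\sigma^2$, the ratio $V/\sigma^2$ is the number of degrees of freedom of $\mu$.

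If $R$ is polyhedral, its domain splits into finitely many relatively open convex faces, on each of which $R$ is affine and $\partial R$ is constant. The *model subspace* $\mathcal M$ is the affine hull of the face containing $u^\star$.

**Example 1.** For the $\ell_1$ analysis $R=\|\Gamma\cdot\|_1$, the faces are given by the sign patterns of $\Gamma u$. Hence $\mathcal M=\{u:\operatorname{supp}\Gamma u\subseteq\operatorname{supp}\Gamma u^\star\}$, as in [9]. Under Gaussian white noise, $V=\sigma^2\,\mathbb E\dim\Phi\mathcal M$ [18].

**Lemma 1.**

1. At fixed $\lambda$, two observations satisfy $\|\mu-\mu'\|^2\le\langle f-f',\mu-\mu'\rangle$. In particular $\|e\|^2\le v\le\|w\|^2$.
2. At fixed $f$, the map $t\mapsto r$ is locally Lipschitz. Where $\dot r$ exists, it equals the derivative $Jr$ of $f\mapsto\mu$ in the direction $r$, and $\langle\dot r,r-\dot r\rangle\ge0$.
3. If $R$ is polyhedral, then for every $f$ and all but finitely many $\lambda$, we have $\mu+\dot r=\Pi_{\Phi\mathcal M}f$ and $\langle\dot r,r-\dot r\rangle=0$.

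*Proof.* Optimality reads $\Phi^\top r/\lambda\in\partial R(u^\star)$. By monotonicity of $\partial R$, any two pairs $(f,\lambda)$ and $(f',\lambda')$ satisfy $\langle r/\lambda-r'/\lambda',\mu-\mu'\rangle\ge0$. Taking $\lambda'=\lambda$ gives the first claim. Taking $f'=f$ gives

$$
\|r'-r\|^2\le(\lambda'/\lambda-1)\langle r,r'-r\rangle,
$$

hence the Lipschitz property and $\|\dot r\|^2\le\langle r,\dot r\rangle$. Optimality also shows that $(f,\lambda')$ and $(f+(\lambda/\lambda'-1)r',\lambda)$ have the same prediction. Letting $\lambda'\to\lambda$ and using the first claim gives $\dot r=Jr$.

Now let $R$ be polyhedral. The pairs $(u,\lambda)$ such that $u$ solves (1) and lies in a given face form a convex set, so the corresponding $\lambda$ form an interval. Exclude the endpoints of these finitely many intervals. Near any other $\lambda$, we have $\mu\in\Phi\mathcal M$ and $\langle r,\Phi h\rangle=\lambda\langle p,h\rangle$ for all $h$ parallel to $\mathcal M$, where $\mathcal M$ and the subgradient $p$ are fixed. Thus $\Pi_{\Phi\mathcal M}f-\mu$ is $\lambda$ times a fixed vector, and so equals $\dot r$. It is orthogonal to $f-\Pi_{\Phi\mathcal M}f=r-\dot r$. ∎

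**Definition 1.** The *debiased predictor* is $\tilde\mu=\Pi_{\Phi\mathcal M}f$ if $R$ is polyhedral, and $\tilde\mu=\mu+Jr$ otherwise. The squared *method bias* and *model bias* are

$$
b_{\rm meth}^2=\langle\bar r,\dot{\bar r}\rangle,\qquad b_{\rm mod}^2=\langle\bar r,\bar r-\dot{\bar r}\rangle .
$$

By Lemma 1, $\tilde\mu=\mu+\dot r$ for almost every $\lambda$. The two squared biases are nonnegative and add up to $\|\bar\mu-f_0\|^2$.

**Example 2.** For polyhedral $R$, we get $b_{\rm mod}=\operatorname{dist}(f_0,\Phi\bar{\mathcal M})$ and $b_{\rm meth}=\|\bar\mu-\Pi_{\Phi\bar{\mathcal M}}f_0\|$. These are the notions of [9], applied to the predictor.

**Example 3.** For isotropic TV, the group Lasso or the nuclear norm, $\tilde\mu$ is the covariant refitting of [10] with unit step.

## 3 Risk of debiased estimators

Write $\rho=\mathbb E\|\mu-f_0\|^2$ and $\tilde\rho=\mathbb E\|\tilde\mu-f_0\|^2$. Given $\lambda_c>0$ and $T>0$, the *window* is the set $|t-\log\lambda_c|\le T$. We average over it by

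$$
\mathbb A[h]=\int h\,\omega\,dt,\qquad \omega(t)=\frac1T\cos^2\frac{\pi(t-\log\lambda_c)}{2T},
$$

with $\omega=0$ outside the window. Let $V^*$ be the supremum of $V$ on the window.

**Theorem 1.** For every $R$, $\Phi$, $u_0$ and $w$ as in Section 2,

$$
\big|\mathbb A[\rho-b_{\rm mod}^2-b_{\rm meth}^2]\big|\le\Big(2+\frac4T\Big)V^*,\tag{2}
$$

$$
\mathbb A[\tilde\rho-b_{\rm mod}^2]\le\Big(2+\frac4T+\frac{2\pi}{T^2}\Big)V^*,\tag{3}
$$

$$
\mathbb A[\tilde\rho-\rho+b_{\rm meth}^2]\le\Big(\frac4T+\frac{2\pi}{T^2}\Big)V^*.\tag{4}
$$

If $R$ is polyhedral, (3) and (4) also hold with absolute values on the left.

A triangle inequality would leave in (2) a cross term of order $\|\bar r\|\sqrt V$, and would give nothing for (3). The proof rests instead on two identities that hold for each realization of the noise.

**Lemma 2.** Let $\mathcal L=\|\mu-f_0\|^2$, $\tilde{\mathcal L}=\|\tilde\mu-f_0\|^2$ and $\Delta=\bar F+\langle\bar r,w\rangle+\frac12\|w\|^2-F$. Then $0\le\Delta\le v$ and, for almost every $t$,

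$$
\mathcal L=\|\bar r\|^2+2(v-\Delta)+2\dot\Delta-2\langle w,\dot{\bar r}\rangle,\tag{5}
$$

$$
\tilde{\mathcal L}+\langle\dot r,r-\dot r\rangle=\mathcal L-\tfrac12\dot{\mathcal L}-\dot v+\langle w,\dot{\bar r}\rangle.\tag{6}
$$

*Proof.* The function $f\mapsto\frac12\|f\|^2-F$ is a maximum of affine functions. Its subgradient $\mu$ is continuous, and is therefore its gradient. Hence

$$
\Delta=\int_0^1\langle\mu(f_0+sw)-\bar\mu,w\rangle\,ds .
$$

The integrand is nondecreasing by Lemma 1, which gives $0\le\Delta\le v$.

As a function of $\lambda$, $F$ is concave, with the continuous supergradient $R(u^\star)=(F-\frac12\|r\|^2)/\lambda$. So $\|r\|^2=2(F-\dot F)$, and likewise at $f_0$. Subtracting,

$$
\|r\|^2=\|\bar r\|^2+2\langle w,\bar r-\dot{\bar r}\rangle+\|w\|^2-2\Delta+2\dot\Delta .
$$

Moreover $\mathcal L=\|w-r\|^2$ and $\langle w,r\rangle=\langle w,\bar r\rangle+\|w\|^2-v$. This proves (5).

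Expanding $\tilde{\mathcal L}=\|w-r+\dot r\|^2$ and using $\dot{\mathcal L}=2\langle r-w,\dot r\rangle$ gives

$$
\tilde{\mathcal L}+\langle\dot r,r-\dot r\rangle=\mathcal L-\tfrac12\dot{\mathcal L}+\langle w,\dot r\rangle .
$$

Since $\langle w,\dot r\rangle=\langle w,\dot{\bar r}\rangle-\dot v$, this is (6). ∎

*Proof (Theorem 1).* Let $W=\mathbb E\Delta$, so that $0\le W\le V$. We integrate by parts for each $w$, and then take expectations. This is legitimate because $\omega$ is $C^{1,1}$ with compact support and all terms are $O(1+\|w\|^2)$ on the window. The terms $\langle w,\dot{\bar r}\rangle$ have mean zero. From (5),

$$
\mathbb A[\rho-\|\bar r\|^2]=\int\big[2(V-W)\,\omega-2W\dot\omega\big]\,dt.\tag{7}
$$

From (6) and Lemma 1,

$$
\mathbb A[\tilde\rho]\le\mathbb E\int\big[(\omega+\tfrac12\dot\omega)\mathcal L+\dot\omega v\big]\,dt,
$$

with equality for polyhedral $R$. Insert (5), integrate by parts again, and note that $\int(\omega+\frac12\dot\omega)\|\bar r\|^2dt=\mathbb A[b_{\rm mod}^2]$. We obtain

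$$
\mathbb A[\tilde\rho-b_{\rm mod}^2]\le\int\big[2(V-W)(\omega+\dot\omega)-W(\dot\omega+\ddot\omega)\big]\,dt,\tag{8}
$$

again with equality for polyhedral $R$.

The integrand of (7) is bounded in absolute value by $V(2\omega+2|\dot\omega|)$, and that of (8) by $V(2\omega+2|\dot\omega|+|\ddot\omega|)$. Their difference is bounded by $V(2|\dot\omega|+|\ddot\omega|)$. Finally $\int\omega=1$, $\int|\dot\omega|=2/T$ and $\int|\ddot\omega|=2\pi/T^2$. ∎

**Remark 1 (choice of $\lambda$).** Bound (3) controls the risk when $t$ is drawn with density $\omega$. A good value can also be read from the data. Choose $\hat\lambda$ in the window such that

$$
\|\tilde\mu_{\hat\lambda}-\mathbb A\tilde\mu\|^2\le\mathbb A\|\tilde\mu-\mathbb A\tilde\mu\|^2.
$$

Since $\mathbb A[\tilde{\mathcal L}]=\|\mathbb A\tilde\mu-f_0\|^2+\mathbb A\|\tilde\mu-\mathbb A\tilde\mu\|^2$, the risk of $\tilde\mu_{\hat\lambda}$ is at most $2\mathbb A[\tilde\rho]$.

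At a prescribed $\lambda$ no such bound can hold in general, even without any bias.

**Proposition 1.** Let $\Phi=\mathrm{Id}$, $u_0=0$ and $w\sim\mathcal N(0,\mathrm{Id}_N)$, with $N$ large. There is a polyhedral $R$ such that $b_{\rm mod}=b_{\rm meth}=0$ and $V\le20\sqrt N$ for all $\lambda$, while $\tilde\rho\ge N/3$ for some $\lambda$.

*Proof.* Put $\delta=20/\sqrt N$. Let $R(u)=\|u\|_\infty$ if $\|u\|_\infty\le\delta$, and $R(u)=+\infty$ otherwise. Then $\bar u=0$ and $V\le\delta\,\mathbb E\|w\|_1\le20\sqrt N$.

The solution clips $w$ at a level $s\in[0,\delta]$, and $0<s<\delta$ exactly when

$$
\sum_i(|w_i|-\delta)_+<\lambda<\|w\|_1 .
$$

Both sums have variance at most $N$, and their means differ by $(20-o(1))\sqrt N$. For $\lambda=N\sqrt{2/\pi}-5\sqrt N$, Chebyshev's inequality gives this event probability at least $0.9$. On it, $\mathcal M$ is a linear space containing $\operatorname{sign}w$, so $\|\tilde\mu\|^2\ge\|w\|_1^2/N\ge N/2$. ∎

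From now on $T=1$. If $R$ is a seminorm, then $\langle r,\Phi u\rangle\le\lambda R(u)$ for all $u$, with equality at $u^\star$. Since $v-\|e\|^2=\langle r-\bar r,e\rangle$, it follows that

$$
\|e\|^2+D\le v,\qquad\text{where }D=\lambda R(u^\star)-\langle\bar r,\mu\rangle\ge0.\tag{9}
$$

As a first consequence, the usual worst-case guarantee of (1) survives debiasing, with no condition on $\Phi$.

**Corollary 1.** Let $R$ be a seminorm, let $\Pi_0$ be the projection on $\Phi(\operatorname{Ker}R)$, and put $Z=\sup_{R(u)\le1}\langle w-\Pi_0w,\Phi u\rangle$. Then

$$
\mathbb A[\tilde\rho]\le C\Big(\inf_u\{\|\Phi u-f_0\|^2+\lambda_cR(u)\}+\mathbb E\|\Pi_0w\|^2+\mathbb E\big[\|w\|^2\,1_{Z>\lambda_c/6}\big]\Big).
$$

*Proof.* We have $b_{\rm mod}^2\le2\bar F$. Also $\Pi_0r=\Pi_0\bar r=0$, so $\Pi_0e=\Pi_0w$. If $Z\le\lambda_c/6$, then $Z\le\lambda/2$ on the window, and (9) gives

$$
v-\|\Pi_0w\|^2\le\tfrac\lambda2\big(R(u^\star)+R(\bar u)\big)=\tfrac12\big(D+\langle\bar r,e\rangle\big)+\lambda R(\bar u)\le\tfrac12v+\bar F .
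$$

Otherwise use $v\le\|w\|^2$. Conclude with (3). ∎

*Example.* Consider isotropic or anisotropic TV denoising on an $n\times n$ grid, with Gaussian white noise. Then $Z\le C\sigma\log n$ with probability at least $1-n^{-10}$ [12]. A suitable $\lambda_c$ of order $\sigma\log n$ gives $\mathbb A[\tilde\rho]\le C(\sigma\,\mathrm{TV}(u_0)\log n+\sigma^2)$. Debiased TV thus keeps the minimax rate over images of bounded variation [17], up to a logarithm.

## 4 Debiasing the anisotropic total variation

In the rest of the paper $\Phi=\mathrm{Id}$ on the $n\times n$ grid, $N=n^2$, $L=\log n\ge1$ and $w\sim\mathcal N(0,\sigma^2\mathrm{Id})$. The regularizer $R(u)=\|\nabla u\|_1$ sums the absolute differences of adjacent pixels. A *plateau* is a maximal connected set on which $u^\star$ is constant. The debiased image $\tilde u=\tilde\mu$ is the mean of $f$ on each plateau. For a set $X$ of pixels, write $w(X)=\sum_{i\in X}w_i$.

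Let $\ell$ be the length of the shortest maximal constant run of $u_0$ in a row or a column.

**Definition 2.** A partition of the grid into rectangles, called cells, is *admissible* at $\lambda$ if $u_0$ is constant on each cell and every side of every cell has one of three properties:

- it lies on the image border;
- it is a full side of another cell;
- along it, the jump of $u_0$ has constant sign and size larger than $8\lambda/\ell$.

*Examples.* Products of two partitions into intervals are always admissible. Any partition into $k$ rectangles can be refined into such a product with at most $k^2$ cells. Suppose instead that each rectangle has a bounded number of neighbors, and differs from all of them by more than $8\lambda/\ell$. Cutting each rectangle along the lines through the vertices on its boundary then gives an admissible partition with $O(k)$ cells.

**Theorem 2.** Let $\lambda\ge C\sigma L^{3/2}$. If there is an admissible partition with $k$ cells of sides at most $s$, then

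$$
V\le C\sigma^2kL^5\Big(1+\frac{\sigma^2sL}{\lambda^2}\Big).\tag{10}
$$

If every nonzero jump of $u_0$ exceeds $8\lambda/\ell$, then $b_{\rm mod}=0$. Consequently, if these conditions hold throughout the window and $\lambda_c\ge\sigma\sqrt{sL}$, then

$$
\mathbb A\Big[\frac1N\,\mathbb E\|\tilde u-u_0\|^2\Big]\le C\,\frac{\sigma^2k\log^5n}{N}.
$$

An oracle that averages over the cells has mean square error $\sigma^2k/N$. For a fixed layout, $\ell$ and $s$ are of order $n$, so jumps of order $\sigma\sqrt{L/n}$ are large enough.

The proof uses two lemmas. In the first one, the preservation of rectangular structure and the use of cell averages come from [13, 14].

Recall that $\bar u=u_0-\lambda\nabla^\top z$, where $z$ is any minimizer of $\|u_0-\lambda\nabla^\top z\|$ subject to $\|z\|_\infty\le1$. Every such dual solution equals $\operatorname{sign}\nabla\bar u$ where $\nabla\bar u\ne0$. We extend $z$ by zero across the image border. Recall also that $f\mapsto u^\star$ is order preserving [4] and commutes with adding constants, so it is nonexpansive for $\|\cdot\|_\infty$.

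**Lemma 3.** We have $\|\bar u-u_0\|_\infty\le4\lambda/\ell$. Given an admissible partition, $\bar u$ is constant on each cell. Moreover there is a dual solution $z$ whose horizontal component is, on each cell, an affine function of the abscissa alone, and likewise vertically.

*Proof.* Let $z^1$ equal $\operatorname{sign}\nabla u_0$ on the jumps of $u_0$, and interpolate it affinely along each constant run of each row and column. Then $\nabla^\top z^1\in\partial R(u_0)$ and $\|\nabla^\top z^1\|_\infty\le4/\ell$. Thus $u_0$ solves (1) for the data $u_0+\lambda\nabla^\top z^1$, and the first claim follows.

In particular, jumps larger than $8\lambda/\ell$ keep their sign in $\bar u$. So any dual solution $z$ is constant along each side that is not fully shared. On every side of every cell, replace $z$ by its mean over that side. This is consistent between neighboring cells. Then interpolate affinely between opposite sides.

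The new field $z'$ is feasible, and $\nabla^\top z'$ is the cellwise mean of $\nabla^\top z$. Hence $u_0-\lambda\nabla^\top z'$ is the cellwise mean of $\bar u$, and its norm is at most $\|\bar u\|$. Therefore $z'$ is optimal, and $\bar u$ equals its cellwise mean. ∎

An *orientation* of a rectangle $S$ is a choice of one of its corners. Let $G_S(h)$ be the sum, over the edges inside $S$, of the positive parts of the increments of $h$ in the direction away from that corner. A *diagram* in $S$ is a set $Y\subseteq S$ with $G_S(1_Y)=0$ for some orientation. The complement of a diagram in $S$ is a diagram, and so is its intersection with a subrectangle.

Let $\mathcal E$ be the event that $|w(Q)|\le6\sigma\sqrt{L|Q|}$ for every rectangle $Q$. A union bound gives $\mathbb P(\mathcal E^c)\le2n^{-14}$, whence

$$
\mathbb E\big[\|w\|^2\,1_{\mathcal E^c}\big]\le C\sigma^2.\tag{11}
$$

The next lemma says that nearly monotone images correlate little with the noise. Geometric decompositions of this kind are used for monotone matrices in [7], near-monotonicity is used in [11], and the two directions are balanced in a similar way in [19].

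**Lemma 4.** On $\mathcal E$, for every oriented rectangle $S$ with sides at most $s$, every $A\ge1$ and every $h$,

$$
|\langle w,h\rangle_S|\le C\sigma L^{3/2}\Big[\big(L+\sqrt{s/A}\big)\|h\|_S+\sqrt A\,G_S(h)\Big].\tag{12}
$$

In particular, every diagram $Y$ satisfies

$$
|w(Y)|\le\kappa\sqrt{|Y|},\qquad\kappa=C\sigma L^{5/2}.\tag{13}
$$

*Proof.* Let $Q=I\times I'$ have sides $\alpha,\beta$ that are powers of two. Let $H_1,H_2$ be the horizontal and vertical variations of $h$ in $Q$. Let $h_j$ be the mean of $h$ on the blocks obtained by halving each side $j$ times, stopping at length one. Averaging along rows and then along columns gives

$$
\|h_{j+1}-h_j\|_1\le\|h-h_j\|_1\le2^{-j}(\alpha H_1+\beta H_2).
$$

The function $h_{j+1}-h_j$ is constant on blocks of area at least $4^{-j-1}|Q|$, and on $\mathcal E$ the mean of $w$ on such a block is at most $C\sigma\sqrt L\,2^j|Q|^{-1/2}$ in absolute value. Summing over the $O(L)$ values of $j$,

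$$
|\langle w,h\rangle_Q|\le C\sigma L^{3/2}|Q|^{-1/2}\big(\|h\|_{1,Q}+\alpha H_1+\beta H_2\big).\tag{14}
$$

Let $I^*$ be the concentric interval $3I$ if $|I|>1$, and $I^*=I$ otherwise. Suppose that $Q^*=I^*\times I'^*$ lies in $S$. On a row, take $x,x'$ in the two outer thirds of $I^*$. The variation of $h$ between $x$ and $x'$ is at most $|h(x)|+|h(x')|$ plus twice its positive increments. Averaging over $x,x'$ and summing over rows gives

$$
\alpha H_1\le\|h\|_{1,Q^*}+2\alpha\,G_{Q^*}(h).
$$

This is trivial if $\alpha=1$, and $H_2$ obeys the analogous bound. If $Q$ has aspect ratio at most $A$, then (14) becomes

$$
|\langle w,h\rangle_Q|\le C\sigma L^{3/2}\big(\|h\|_{Q^*}+\sqrt A\,G_{Q^*}(h)\big).\tag{15}
$$

Now partition each side of $S$ into the maximal dyadic intervals $I$ such that $|I|=1$ or $5I$ lies in that side. Every point of $I^*$ is at a distance comparable to $|I|$ from the complement of the side. So there are $O(1)$ intervals of each length, and the $I^*$ have bounded overlap.

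Take the products of these intervals. Cut those of aspect ratio larger than $A$ into congruent dyadic pieces of aspect ratio in $(A/2,A]$. Since $\sum_I1/|I|\le C$, this yields $O(L^2+s/A)$ rectangles $Q$, and the $Q^*$ still have bounded overlap. Summing (15) by Cauchy–Schwarz proves (12). For (13), take $A=n$ and $h=1_Y$. ∎

*Proof (Theorem 2).* With $z$ from Lemma 3, the quantity $D$ in (9) is

$$
D=\lambda\sum_{\rm edges}\big(|\nabla u^\star|-z\nabla u^\star\big).
$$

Split each cell into at most four rectangles $S$, inside which each component of $z$ has a constant weak sign. If $0\le z\le1$, then $|x|-zx\ge x_-$ for all real $x$, and symmetrically if $z\le0$. Also $\nabla e=\nabla u^\star$ inside cells. So, for suitable orientations, $D\ge\lambda\sum_SG_S(e)$.

Apply (12) with $A=c\lambda^2/(\sigma^2L^3)\ge1$, where $c$ is small. On $\mathcal E$, Young's inequality and (9) give

$$
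v\le C\sigma^2L^3k\Big(L^2+\frac sA\Big)+\frac12\big(\|e\|^2+D\big)\le C\sigma^2L^3k\Big(L^2+\frac sA\Big)+\frac v2 .
$$

Together with $v\le\|w\|^2$ and (11), this proves (10).

If all nonzero jumps exceed $8\lambda/\ell$, they all persist in $\bar u$ by Lemma 3. Then $u_0\in\bar{\mathcal M}$ and $b_{\rm mod}=0$. The last claim follows from (3). ∎

## 5 Debiasing at a fixed parameter

We now show that, for TV on block images, exceptional parameters like the one in Proposition 1 do not occur.

**Theorem 3.** Assume that distinct values of $u_0$ differ by at least $a$, and let

$$
C\sigma\sqrt n\,L^{5/2}\le\lambda\le a\ell/16 .
$$

Suppose that there is an admissible partition with $k$ cells. Suppose also that $u_0$ is constant on the pieces of a partition into $q$ rectangles of aspect ratio at most $2$. Then

$$
\frac1N\,\mathbb E\|\tilde u-u_0\|^2\le C\,\frac{\sigma^2kq\log^{14}n}{N}.
$$

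The obstacle is a thin diagonal plateau $X$, which could follow the noise and have $w(X)^2$ much larger than $\sigma^2|X|$. We exclude this by using the optimality of its two boundaries.

### 5.1 Shape of the level sets

Fix a level $\theta$, and put

$$
g=f-\theta,\qquad E^+=\{u^\star\ge\theta\},\qquad E^-=\{u^\star>\theta\},\qquad X=E^+\setminus E^- .
$$

Both $E^+$ and $E^-$ minimize $E\mapsto\lambda\operatorname{Per}(E)-g(E)$, where $\operatorname{Per}(E)=\|\nabla1_E\|_1$ [4]. To *flip* a set $Y$, contained in $E$ or in its complement, is to move it to the other side. For a minimizer, flipping $Y$ cannot lower the perimeter by more than $|g(Y)|/\lambda$.

Zhang [19] showed that level sets far from the true value consist of corner diagrams. The next lemma will also cover the levels near the true value.

**Lemma 5.** Let $S$ be a rectangle of aspect ratio at most $2$, such that $|g(I)|\le\lambda/2$ for every horizontal or vertical segment $I\subseteq S$. Let $E$ be $E^+$ or $E^-$. Then $S$ can be cut into $O(L^2)$ rectangles, in each of which $E$ is a diagram.

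*Proof.* View pixels as unit squares. The boundary of $E$ inside $S$ splits into edge-disjoint, noncrossing lattice paths, if we turn at each vertex of degree four.

*The paths are monotone.* Two consecutive turns to the same side would enclose a segment of pixels on three sides. Flipping that segment would lower the perimeter by at least $2$, which is impossible. So turns alternate. Each path is therefore a monotone staircase joining two different sides of $S$.

*There are $O(L)$ paths.* Paths joining a given pair of sides are linearly ordered. The band between two consecutive ones contains no other path, and so can be flipped.

Suppose first that the two sides are adjacent. Let the two paths meet them at distances $(x_1,y_1)$ and $(x_2,y_2)$ from their common corner, with $x_1<x_2$ and $y_1<y_2$. Flipping the band removes both paths and adds at most $x_2-x_1+y_2-y_1$ edges. The perimeter thus drops by at least $2(x_1+y_1)$. The band consists of at most $y_2$ segments, so $2(x_1+y_1)\le y_2/2$. Hence $y_2\ge4y_1$, and there are $O(L)$ such paths.

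Suppose next that the sides are opposite, at distance $d$. The band consists of $d$ segments, and the two paths have total length at least $2d$. So its two openings on the sides of $S$ have total length at least $3d/2$. There are $O(1)$ such bands.

*The paths can be separated.* Cut $S$ vertically at all endpoints of paths, into $O(L)$ slabs. In a slab of width $d$, each path present is the graph of a monotone height function over all the columns. Let $\alpha<\beta$ be two consecutive height functions. We claim that $\max\alpha\le\min\beta$.

This is clear if they are monotone in opposite directions. Otherwise, say that both are nondecreasing, with end values $\alpha_1,\alpha_2$ and $\beta_1,\beta_2$. Flipping the band between them, within the slab, lowers the perimeter by at least

$$
2d+(\alpha_2-\alpha_1)+(\beta_2-\beta_1)-(\beta_1-\alpha_1)-(\beta_2-\alpha_2)=2d+2(\alpha_2-\beta_1).
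$$

This is at most $d/2$, which proves the claim. Horizontal cuts now split each slab into $O(L)$ rectangles, each containing at most one path. ∎

### 5.2 Noise on a plateau

**Lemma 6.** On $\mathcal E$, let $Q$ be a rectangle on which $u_0$ is constant and both $E^+$ and $E^-$ are diagrams. Then $|w(X\cap Q)|\le9\kappa\sqrt{|X\cap Q|}$.

*Proof.* Define the *box* of a diagram in a rectangle as the product of the rows and columns that meet both the diagram and its complement. It has two properties.

1. The rest of the rectangle splits into at most four rectangles, on each of which the indicator of the diagram is constant.
2. Inside its box, the diagram can be replaced by any diagram of the box with the same orientation, without increasing the perimeter.

The first property is immediate. For the second, each affected row or column of the rectangle went monotonically from $1$ to $0$, and it remains nonincreasing. By the triangle inequality its variation does not increase, even counting the two edges that leave the rectangle.

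On $Q$ we have $g=w-\tau$ for a constant $\tau$. Changing the signs of $f$ and $\theta$ if needed, assume $\tau\ge0$. Let $B$ be the box of $E^+$ in $Q$.

If $E^-$ has a different orientation from $E^+$, it does not meet $B$. Otherwise it would contain the far end of a row or column through $B$, and that end lies outside $E^+$. In all cases, then, $E^-\cap B$ has the orientation of $E^+$. Let $B'$ be the box of $E^-$ in $B$.

We use the second property and minimality three times.

- Replacing $E^+\cap B$ by the empty set gives $\tau|E^+\cap B|\le w(E^+\cap B)$. By (13), $\tau\sqrt{|E^+\cap B|}\le\kappa$.
- Replacing $E^+\cap B$ by $E^-\cap B$ gives $w(X\cap B)\ge\tau|X\cap B|\ge0$.
- Replacing $E^-\cap B'$ by $E^+\cap B'$ gives $w(X\cap B')\le\tau|X\cap B'|\le\kappa\sqrt{|X\cap B'|}$, where the last step uses the first item.

By the first property, each of $X\cap(Q\setminus B)$ and $X\cap(B\setminus B')$ is a disjoint union of at most four diagrams. The conclusion follows from (13). ∎

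**Lemma 7.** Let $\lambda\ge C\kappa\sqrt n$. On $\mathcal E$, for every level $\theta$ and every rectangle $S$ of aspect ratio at most $2$ on which $u_0$ is constant,

$$
|w(X\cap S)|\le C\kappa L^2\sqrt{|X\cap S|}.
$$

*Proof.* Let $m$ be the shorter side of $S$. We may assume $m\ge64$, since otherwise the bound follows pixel by pixel. As before, assume $g=w-\tau$ on $S$ with $\tau\ge0$. On $\mathcal E$, every segment $I$ has $|w(I)|\le\lambda/4$.

It suffices to cover $X\cap S$ by $O(1)$ disjoint subrectangles of $S$, with aspect ratio at most $2$ and sides at most $\lambda/(4\tau)$. Indeed, Lemma 5 applies in each of them. Overlaying the partitions for $E^+$ and $E^-$ gives $O(L^4)$ rectangles, and Lemma 6 with Cauchy–Schwarz gives the result.

If $\tau\le8\lambda/m$, cut $S$ into rectangles with sides between $\lfloor m/64\rfloor$ and twice that number.

Suppose now that $\tau>8\lambda/m$, and put $Y=E^+\cap S$. Along a row of $S$ of length $\alpha$, let $z$ go affinely from $-1$ at the left side to $1$ at the right side. Summation by parts gives, for $h=1_Y$,

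$$
h(\text{first})+h(\text{last})-\sum|\nabla h|=\frac2\alpha\sum h-\sum\big(|\nabla h|-z\nabla h\big).
$$

The left side bounds the change of perimeter along this row when $Y$ is removed from $E^+$. The same holds for columns. So the total change is at most $4|Y|/m-G$, where $G$ is the sum of $G_Q(1_Y)$ over the four quarters $Q$ of $S$, each oriented by its outer corner. Minimality and (12) with $A=n$ give

$$
\tau|Y|\le w(Y)+\frac{4\lambda}m|Y|-\lambda G\le C\kappa\sqrt{|Y|}+\frac\tau2|Y|.
$$

Since $\tau>8\lambda/m$ and $\lambda^2\ge C\kappa^2n$, it follows that

$$
|Y|\le\frac{C\kappa^2}{\tau^2}\le\frac\lambda{4\tau}<\frac m{32}.
$$

In particular, no connected component of $Y$ touches two opposite sides of $S$.

Suppose that a component touches neither the left nor the right side. Removing it lowers the perimeter by $2$ for each of its horizontal runs. Its vertical runs cause no increase, since each has at least one end on the boundary of $E^+$. But $g\le\lambda/4$ on each horizontal run, which contradicts minimality. The same argument applies to the top and bottom sides.

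Every component therefore touches two adjacent sides. So $Y$, which contains $X\cap S$, lies in the four corner squares of side $|Y|\le\lambda/(4\tau)$. ∎

*Proof (Theorem 3).* Write $\Pi=\Pi_{\mathcal M}$, so that

$$
\|\tilde u-u_0\|^2=\|u_0-\Pi u_0\|^2+\|\Pi w\|^2 .
$$

Theorem 2, with $s=n$, gives $V\le C\sigma^2kL^5$.

For the first term, let $\psi$ be a $2$-Lipschitz function equal to $\gamma$ on $[\gamma-a/4,\gamma+a/4]$, for each value $\gamma$ of $u_0$. By Lemma 3, $\psi(\bar u)=u_0$. Since $\psi(u^\star)\in\mathcal M$,

$$
\|u_0-\Pi u_0\|^2\le\|\psi(\bar u)-\psi(u^\star)\|^2\le4\|e\|^2\le4v .
$$

For the second term, the value of $u^\star$ on a plateau $X$ is $(f(X)-\lambda j)/|X|$ for some integer $j$. So almost surely distinct plateaus have distinct values, and each plateau is a set $\{u^\star=\theta\}$. On $\mathcal E$, Lemma 7 and Cauchy–Schwarz over the $q$ rectangles give

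$$
\|\Pi w\|^2=\sum_{X}\frac{w(X)^2}{|X|}\le C\sigma^2qL^9\dim\mathcal M .
$$

By Example 1, $\mathbb E\dim\mathcal M=V/\sigma^2$. The event $\mathcal E^c$ is handled by (11). ∎

### 5.3 Comparison with the biased estimator

For completeness, we check that the obstruction found in [5, 19] occurs within our class of images. Let $n$ be even and large. Let $u_0$ be $0$ on the left half and $a\ge C\sigma\sqrt L$ on the right half. Put $\lambda_1=\sigma n^{1/4}L^2$.

The norm $\|\bar r\|$ is nondecreasing in $\lambda$, and equals $2\lambda_1$ at $\lambda_1$. For $\lambda\ge\lambda_1$, (10) gives $\mathbb E\|e\|^2=o(\lambda_1^2)$. Hence $\rho\ge\lambda_1^2$.

For $\lambda\le\lambda_1$, on $\mathcal E$ we have $\|u^\star-u_0\|_\infty<a/2$, so the dual variable equals $1$ across the edge. Every vertical segment $I$ in the last column of the left half then satisfies $u^\star(I)\ge w(I)-2\lambda$. Taking disjoint segments of length $\lceil\lambda_1^2/\sigma^2\rceil$, each contributes at least $c\sigma^2$ to $\rho$.

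Altogether,

$$
\inf_{\lambda>0}\ \frac1N\,\mathbb E\|u^\star-u_0\|^2\ge\frac{c\,\sigma^2}{N^{3/4}\log^4n}.
$$

Theorem 3 applies to the same image with $k=q=2$, and bounds the debiased error by $C\sigma^2\log^{14}n/N$.

## 6 Conclusion

The noise-free decomposition of [9] describes the risk under noise. On average over the regularization parameter, debiasing removes the squared method bias, at a cost controlled by the degrees of freedom of the original estimator. For anisotropic TV on block images, it closes the whole gap between $N^{-3/4}$ and the parametric rate, up to logarithms.

For a general $\Phi$, our bounds concern the prediction $\Phi u_0$ only. For TV at a fixed $\lambda$ we obtain the factor $kq$, whereas the averaged bound has the oracle factor $k$. We do not know whether this loss is necessary, and we have not optimized the powers of the logarithm.
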